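# THE RETEST BRACKET AS FIVE NESTED MAXIMA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The retest bracket is a chain of four inequalities that bounds the best attainable accuracy in predicting a person's answer by that person's agreement with an earlier answer. Its upper end is usually obtained by bounding the largest probability of one distribution, averaging with Jensen's inequality and inverting a quadratic. We show that the five terms of the chain are the maxima of one linear function over five nested sets, so that each inequality is an inclusion. Three of the maxima are read off the definitions, and the other two are maxima over balls. This proves the whole bracket, for any number of options and with its sharp constant, from the Cauchy-Schwarz inequality alone.

## 1 INTRODUCTION

Predictors of individual behavior are often compared with the rate at which people repeat their own answers. The main theorem of *Closing the Loop on Human Behavior Prediction* (Anonymous, 2026, Proposition 1) says what this rate implies. For a question with $k$ options, retest agreement $a$ and a stable personal answer distribution $\pi$, the best attainable accuracy $\mathrm{acc}^\star$ satisfies

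$$a\le \mathrm{acc}^\star\le \mathbb E\max_j\pi_j\le g_k(a)\le\sqrt a,\qquad g_k(a)=\frac{1+\sqrt{(k-1)(ka-1)}}{k}.$$

The original proof gives each link its own argument. For the third, it bounds the coordinates of $\pi$ other than the largest, shows that the resulting quadratic is monotone, solves it for $g_k$, checks that $g_k$ is concave and applies Jensen's inequality.

We hold $\pi$ fixed and vary the prediction. Accuracy is linear in the indicator vector of the predicted option, and dropping the constraints on that vector one at a time produces the five terms in order. The function $g_k$ appears as the maximum of a linear function on a ball, which is its value at the center plus the radius times its slope.

This note contributes two things.

- **One argument for the whole chain.** Section 4 proves the theorem under its original assumption, with no lemma about single distributions, no concavity and no equation to solve.
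- **The role of the assumption.** Stability enters only through the length of one vector. The bounds of Anonymous (2026) under memory and under drift toward the answer shares follow by computing that length.

## 2 Related work

**Bounds on the Bayes error.** The link $\mathbb E\max_j\pi_j\le g_k(a)$ is the inequality of Cover & Hart (1967) solved for accuracy. They apply Cauchy-Schwarz to the $k-1$ smaller probabilities and then average. The result, for $m=\mathbb E\max_j\pi_j$, is $a\ge m^2+(1-m)^2/(k-1)$. The same bound appears in Devijver (1974) and Sekeh et al. (2018), and the weaker bound $\sqrt a$ goes back to Vajda (1968). Rastegin (2013) uses $g_k$ and its concavity for uncertainty relations. Following Sason & Verdú (2018), Renes (2017) obtains the quadratic form in one step from the data-processing inequality for Rényi divergence. Gneiting (2012) extends the factor-two form of the Cover-Hart bound to other losses.

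**Bounds on a maximum from two moments.** The closest earlier argument, and the shortest route to $g_k$ that we know, starts from the inequality of Samuelson (1968) on the largest deviation of $k$ numbers from their mean. That inequality follows from Cauchy-Schwarz for centered vectors (Wolkowicz & Styan, 1980). Jensen's inequality then gives a bound on an expected maximum of the kind found by Arnold & Groeneveld (1979) and Aven (1985), and used recently by Viakhirev et al. (2026). We take the centering from this literature. Our evaluation of the fourth set applies it to random vectors, which merges the two steps.

**Projections and relaxations.** Bounding an expectation by writing it as an inner product in $L^2$ is an established method (Hartley & David, 1954; Rychlik, 2001). So is relaxing discrete labels to unit vectors (Frieze & Jerrum, 1997). What we add is the observation that the entire bracket is one sequence of relaxations. Table 1 lists the steps this removes.

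Table 1: Steps that each route needs to reach $\mathbb E\max_j\pi_j\le g_k(a)\le\sqrt a$.

| Route | Main tool | Separate averaging step | Quadratic to invert | Algebraic comparison of $g_k(a)$ with $\sqrt a$ |
|---|---|---|---|---|
| Anonymous (2026) | Cauchy-Schwarz | Jensen for $g_k$ | yes | yes |
| Cover & Hart (1967) | Cauchy-Schwarz | Jensen for the square | yes | yes |
| Renes (2017) | data processing | none | yes | yes |
| Samuelson (1968), averaged | Cauchy-Schwarz | Jensen for the root | no | yes |
| Section 4 | Cauchy-Schwarz | none | no | no |

## 3 PREDICTION OF A REPEATED ANSWER

**Task.** We fix an item with options $1,\dots,k$ and omit the indices of item and person. A random person answers $Y^{(1)}$ on a first occasion and $Y^{(2)}$ on a retest. A predictor is a measurable function $f(X)$ with values in the options. The information $X$ consists of data on other persons and the answers this person gave before $Y^{(2)}$, including $Y^{(1)}$ and any retest answers to other items already revealed. Retest agreement and Bayes accuracy are

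$$a=\Pr(Y^{(1)}=Y^{(2)}),\qquad \mathrm{acc}^\star=\mathbb E\max_j\Pr(Y^{(2)}=j\mid X).$$

**Random vectors.** For square-integrable random vectors in $\mathbb R^k$, identified when they agree almost surely, put

$$\langle V,W\rangle=\mathbb E\sum_jV_jW_j,\qquad \|V\|^2=\langle V,V\rangle.$$

Write $e_j$ for the $j$th coordinate vector and $u=(1/k,\dots,1/k)$. If the coordinates of $V$ and of $W$ each sum to 1, then $\langle V,u\rangle=\langle u,W\rangle=\langle u,u\rangle=1/k$, so

$$\langle V,W\rangle=\tfrac1k+\langle V-u,W-u\rangle.\tag{1}$$

**The one tool.** We use Cauchy-Schwarz in the following form. In a real inner product space, for any vector $w$ and any $r\ge0$,

$$\max_{\|D\|\le r}\langle w,D\rangle=r\|w\|.\tag{2}$$

The maximum is attained at $D=rw/\|w\|$, or at $D=0$ if $w=0$.

## 4 THE RETEST BRACKET BY INCLUSION

The assumption and the proposition are those of Anonymous (2026).

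**Assumption 1** (Stable propensity). Persons, together with their latent states and answers, are independent of one another. Conditionally on a person's state $\theta$, that person's answers are independent, and $Y^{(1)}$ and $Y^{(2)}$ have the same distribution $\pi=\pi(\theta)$.

In particular $Y^{(2)}$ is independent of $X$ given $\theta$, so $\Pr(Y^{(2)}=j\mid\theta,X)=\pi_j$.

**Proposition 1** (Retest bracket). *Under Assumption 1,*

$$a\;\le\;\mathrm{acc}^\star\;\le\;\mathbb E\max_j\pi_j\;\le\;g_k(a)\;\le\;\sqrt a.$$

*Proof.* Conditioning on $\theta$ gives $a=\|\pi\|^2$. Conditioning on $(\theta,X)$ shows that a predictor $f(X)$ has accuracy $\langle\pi,e_{f(X)}\rangle$. We maximize $\langle\pi,V\rangle$ over $V$ in each of the sets

$$\{e_{Y^{(1)}}\}\;\subseteq\;\{e_{f(X)}\}\;\subseteq\;\{e_Z\}\;\subseteq\;\Big\{V:\|V\|\le1,\ \sum_jV_j=1\Big\}\;\subseteq\;\{V:\|V\|\le1\},$$

where $f$ ranges over predictors and $Z$ over all random options.

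1. The first maximum is the accuracy of copying $Y^{(1)}$, which is $a$.
2. The second is $\mathrm{acc}^\star$, attained by predicting a most probable option given $X$.
3. The third is $\mathbb E\max_j\pi_j$, because $\langle\pi,e_Z\rangle=\mathbb E\pi_Z$.
4. By (1), the fourth set consists of the vectors $u+D$ with $\sum_jD_j=0$ and $\|D\|^2\le1-1/k$, and on it $\langle\pi,u+D\rangle=1/k+\langle\pi-u,D\rangle$. The vector $\pi-u$ also sums to zero, and $\|\pi-u\|^2=a-1/k$ by (1). So (2), in the space of random vectors that sum to zero, gives the maximum
$$\tfrac1k+\sqrt{1-\tfrac1k}\,\sqrt{a-\tfrac1k}=g_k(a).$$
5. The fifth is $\|\pi\|=\sqrt a$, by (2).

Enlarging a set cannot lower the maximum. □

**Reading the proof.** Each inclusion grants the predictor one more freedom. It may first use all of $X$, then see the latent state, then replace its indicator vector by signed weights that sum to 1 and have norm at most 1, and finally ignore the sum. In $g_k(a)$, the term $1/k$ is the accuracy of a uniform guess, $\sqrt{1-1/k}$ is the distance from that guess to any definite prediction, and $\sqrt{a-1/k}$ is its distance to the propensity. The last fact also shows that $a\ge1/k$, so $g_k(a)$ is defined.

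**Sharpness.** Passing from the third set to the fourth loses nothing when $\pi-u$ points toward an indicator vector. Let $\pi=u+t(e_Z-u)$ for an option $Z=Z(\theta)$ and a constant $t\in[0,1]$. Then

$$a=\tfrac1k+t^2\big(1-\tfrac1k\big),\qquad \mathbb E\max_j\pi_j=\tfrac1k+t\big(1-\tfrac1k\big)=g_k(a).$$

As $t$ varies, $a$ covers $[1/k,1]$. This is the known extremal family (Cover & Hart, 1967; Devijver, 1974).

**Without stable propensities.** The inclusions hold whatever the law of the answers, so the argument survives when the assumption is dropped.

**Proposition 2** (General bracket). *Let $\theta$ be any latent variable and let $X$ contain $Y^{(1)}$. Put $\rho_j=\Pr(Y^{(2)}=j\mid\theta,X)$ and $b=\|\rho\|^2$. Then*

$$a\le\mathrm{acc}^\star\le\mathbb E\max_j\rho_j\le g_k(b)\le\sqrt b.$$

*In particular, $\mathrm{acc}^\star\le g_k(a)$ whenever $b\le a$.*

Appendix A proves this and checks $b\le a$ for two models of Anonymous (2026), memory of the earlier answer and drift toward the answer shares.

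## 5 Discussion

**Implications.** Each term of the bracket is the exact optimum of the same objective under different constraints. To justify the upper end under another model of retest behavior, it suffices to compute $b$ and compare it with $a$.

**Limitations.** The bounds are known, and we do not improve them. Their earlier proofs are already short, so the saving is a few elementary steps, those of Table 1, together with a single reason for all four links. Taken alone, the third link is a condensed form of the Samuelson route. The quantity $b$ depends on a latent variable, so $b\le a$ remains a modeling assumption.

**Conclusion.** The retest bracket holds because accuracy is linear in the prediction and five sets of predictions are nested.

### AI USE STATEMENT

An AI system wrote this note, including its proofs. The accounts of work before 2012 rest on recollection and on later papers that restate it, and were not checked against the originals. No proof depends on those accounts.

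## A Remaining proofs for Section 4

The proof of Proposition 1 uses nothing from this appendix.

### A.1 The general bracket

*Proof of Proposition 2.* By the definition of $\rho$, a predictor $f(X)$ has accuracy $\langle\rho,e_{f(X)}\rangle$. The coordinates of $\rho$ sum to 1, so the five evaluations in the proof of Proposition 1 apply to $\langle\rho,V\rangle$. They give $a$, $\mathrm{acc}^\star$, $\mathbb E\max_j\rho_j$, $g_k(b)$ and $\sqrt b$. The last claim holds because $g_k$ is nondecreasing, as its formula shows. □

### A.2 Memory and drift

In both remarks $Y^{(1)}$ has distribution $\pi=\pi(\theta)$ given $\theta$, and we use $a=\mathbb E\rho_{Y^{(1)}}$.

*Remark* 1 (Memory). If $\rho=r\,e_{Y^{(1)}}+(1-r)\pi$ for a repetition rate $r=r(\theta)\in[0,1]$, then $b\le a$.

*Proof.* Let $c=\sum_j\pi_j^2\le1$, so that $\mathbb E[\pi_{Y^{(1)}}\mid\theta]=c$. Then $a=\mathbb E[r+(1-r)c]$ and $b=\mathbb E[r^2+2r(1-r)c+(1-r)^2c]$. Hence $a-b=\mathbb E[r(1-r)(1-c)]\ge0$. □

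*Remark* 2 (Drift toward the answer shares). If $\rho=\mu+s(\pi-\mu)$ with $\mu=\mathbb E\pi$ and a constant $s\in[0,1]$, then $b\le a$.

*Proof.* Here $\rho$ is a function of $\theta$, so $a=\langle\rho,\pi\rangle$. Since $\langle\mu,\pi-\mu\rangle=0$, we get $a-b=\langle\rho,\pi-\rho\rangle=s(1-s)\|\pi-\mu\|^2\ge0$. □
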